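# The Statistical Limit of Transferring Wide Representations in Multitask Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for multitask imitation learning depend on the complexity of a vector-valued class of representations, while deep-learning theory typically bounds the Rademacher complexity of a single output, by $\sqrt{K/n}$. We determine, up to logarithmic factors, how much transfer such a bound can guarantee. With $T$ source tasks, $N$ demonstrations per task and width $D$, the cost of learning the representation scales as
$$\min\Big\{\frac KN,\ \frac{DK}{NT},\ \sqrt{\frac{\chi K}{NT}}\Big\},$$
where $\chi\in[1,T]$ measures how much the experts' state distributions differ. The lower bound holds for every learner. In particular, the rate $1/\sqrt{NT}$ cannot be improved at large width, even for deterministic experts with a common state distribution. A rank constraint on the last layer attains the optimal rate. Unconstrained empirical risk minimization does not, even when every source task is a copy of the target.

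## 1 Introduction

Imitation learning trains an agent from expert demonstrations, which are often costly to collect. Multitask imitation learning (MTIL) spreads this cost by learning a representation on source tasks and fitting only a last layer on the target task. Chan et al. (2023) bound the resulting policy error through the Rademacher complexity $\mathfrak R_{NT}(\Phi)$ of the representation class, and propose to control it with known bounds for neural networks. Those bounds (Neyshabur et al., 2015; Golowich et al., 2018) concern one output and have the form $\sqrt{K/n}$, often with $K$ independent of the width. Applied to each of $D$ outputs, they give $\mathfrak R_{NT}(\Phi)\le D\sqrt{K/(NT)}$. This beats the single-task rate only when $T>D^2$. We ask how far it can be improved, and whether any guarantee survives at unlimited width.

This paper makes three contributions. (1) We prove a lower bound for all learners under the assumptions of Chan et al., including their task diversity condition. It has a square-root regime that is independent of the width and is governed by the overlap of the experts' state distributions. (2) We match this bound by constraining the rank of the last layer. At small width our rate is $DK/(NT)$, where existing fast rates (Watkins et al., 2023) give $D^2K/(NT)$ under the same substitution. At large width it does not depend on $D$. (3) We determine the worst-case representation cost of the unconstrained procedure analyzed by Chan et al. As long as $T\le D$, additional tasks do not reduce it.

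## 2 Preliminaries

A task is a Markov decision process with finite state space $\mathcal S$, finite action space $\mathcal A$, rewards in $[0,1]$ and discount factor $\gamma$. Write $H=1/(1-\gamma)$. The source tasks $1,\dots,T$ and the target task $\tau$ share $\mathcal S$, $\mathcal A$ and $\gamma$. Their transitions, rewards and initial distributions may differ and are unknown to the learner. Policies are stationary and Markovian.

Task $t$ has a deterministic optimal expert $\pi_t^*$ with discounted state distribution $\nu_t$. A demonstration is a pair $(s,\pi_t^*(s))$ with $s\sim\nu_t$. The learner receives $N$ demonstrations from each source task and $M$ from the target, all independent. The **mistake rate** and the **policy error** are
$$\mathrm{err}_t(\pi)=\mathbb E_{s\sim\nu_t}\big[1-\pi(\pi_t^*(s)\mid s)\big],\qquad \mathrm{Gap}(\pi)=\mathbb E\big[v^{\pi_\tau^*}(S_0)-v^\pi(S_0)\big],$$
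where $v$ is the value function and $S_0$ the initial state of the target. A lower bound on $\mathrm{Gap}$ also applies to the supremum-norm error used by Chan et al.

Throughout, $c$ and $C$ denote small and large universal constants, and $\Lambda$ denotes a factor of the form $C\log^C(3NTM|\mathcal A|B/\delta)$. Their values may change between occurrences. Note that $\Lambda$ does not depend on $D$.

## 3 Multitask Imitation Learning with Wide Representations

We consider policies $\pi^{W,\phi}(s)=\mathrm{softmax}(BW\phi(s))$, with a representation $\phi\in\Phi$ and a head $W\in\mathbb R^{|\mathcal A|\times D}$. We normalize both, so that $B\ge1$ is the product $C_{\mathcal F}C_\Phi$ of the norm bounds of Chan et al. Let $R_t(W,\phi)$ be the expected log loss on task $t$, and put
$$L_t(\phi)=\min_W R_t(W,\phi),\qquad \bar L(\phi)=\frac1T\sum_{t=1}^T L_t(\phi).$$

**Assumption 1.** (Bounded Norms.) $\Phi$ is a closed set of maps from $\mathcal S$ to the unit ball of $\mathbb R^D$, and heads satisfy $\|W\|_F\le1$.

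**Assumption 2.** (Realizability.) There are $\phi^*\in\Phi$ and $\zeta<1/2$ such that every task, including the target, has a head $W_t^*$ with $\pi^{W_t^*,\phi^*}(\pi_t^*(s)\mid s)\ge1-\zeta$ at every state.

**Assumption 3.** (Diversity.) For some $\sigma\in(0,1]$ and all $\phi\in\Phi$,
$$L_\tau(\phi)-L_\tau(\phi^*)\le\big(\bar L(\phi)-\bar L(\phi^*)\big)/\sigma .$$

These are the conditions of Chan et al. In Assumption 3 the reference heads are risk minimizers, as the case $\phi=\phi^*$ of their definition requires. The next two assumptions name the parameters of our rate.

**Assumption 4.** (Single-output Complexity.) Let $\mathcal G=\{\langle w,\phi(\cdot)\rangle:\|w\|_2\le1,\ \phi\in\Phi\}$. There is $K\ge1$ such that, for all $n$, all states $s_1,\dots,s_n$ and independent uniform signs $\xi_i$,
$$\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\xi_ig(s_i)\le\sqrt{K/n}.$$

**Assumption 5.** (Coverability.) $\sum_s\max_{t\le T}\nu_t(s)\le\chi$.

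Assumption 5 always holds with $\chi=T$. It holds with $\chi=1$ when the source experts have the same state distribution. Define
$$\Delta=\min\Big\{\frac KN,\ \frac{DK}{NT},\ \sqrt{\frac{\chi K}{NT}}\Big\},\qquad \kappa=\frac{B^2}{\log^2(1/\zeta)}.$$
Our main result is the following lower bound. Appendix B outlines the analysis, and Appendix C contains the proofs.

**Theorem 1.** (Policy Error Lower Bound.) *Let $D\ge4$, $K,\kappa\ge C$, $\chi\ge1$, $\sigma\in(0,1]$ and $\zeta\le c\min\{1,\kappa\Delta\}$. There are a class $\Phi$ and a finite family of two-action problems satisfying Assumptions 1–5 with the following property. For every learner, some problem in the family makes its policies satisfy, with probability at least $1/4$,*
$$\mathrm{Gap}(\hat\pi_\tau)\ge c\min\Big\{H,\ \frac{H^2\kappa K}{M},\ \frac{H^2\kappa\Delta}{\sigma}\Big\}
\quad\text{and}\quad
\frac1T\sum_{t=1}^T\mathrm{err}_t(\hat\pi_t)\ge c\min\{1,\kappa\Delta\}.$$

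The learner may know $\Phi$ and all the state distributions. It need not freeze a representation or use one at all.

To match the bound we change only the training phase. **Rank-$k$ ERM** minimizes the empirical log loss on the source data over $\phi\in\Phi$ and over heads $W_1,\dots,W_T$ whose rows jointly span at most $k$ dimensions. It then freezes $\hat\phi$ and minimizes the empirical target loss over all heads. For $k=D$ this is the procedure of Chan et al.

**Theorem 2.** (Policy Error Upper Bound.) *Under Assumptions 1–5, there is a rank $k$, depending only on $D,K,\chi,N,T$, for which rank-$k$ ERM satisfies, with probability at least $1-\delta$,*
$$\mathrm{Gap}(\hat\pi_\tau)\le\Lambda H^2\Big[\frac{B^2}{M}+\frac1\sigma\Big(B^2\Delta+\frac{B^2}{N}+\zeta\Big)\Big].$$
*For $k=D$, the same bound holds with $K\min\{D,T\}/(NT)$ in place of $\Delta$.*

The weaker guarantee for $k=D$ is also sharp.

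**Theorem 3.** (Lower Bound for Unconstrained ERM.) *Let $D\ge2$, $\kappa\ge C$ and $K\ge C\log(2T)$. There is a problem satisfying Assumptions 1–5 in which all $T+1$ tasks are identical, so that $\chi=\sigma=1$, and the following holds with probability at least $3/4$. For every minimizer $\hat\phi$ of the unconstrained training loss and every head $W$,*
$$\mathrm{Gap}(\pi^{W,\hat\phi})\ge c\min\Big\{H,\ H^2\kappa\,\frac{K\min\{D,T\}}{NT}\Big\}.$$

Call the smallest policy error that a learner can guarantee with probability $0.9$, over all two-action problems satisfying Assumptions 1–5, the minimax policy error.

**Corollary 1.** (Minimax Policy Error.) *Let $K\ge C$, $C\le\kappa\le D$, $\zeta\le c/(NTM)$ and $T\le K\min\{D,\chi N\}$. Up to factors polylogarithmic in $NTMB/\zeta$, the minimax policy error is*
$$\min\Big\{H,\ H^2B^2\Big(\frac1M+\min\Big\{\frac KM,\frac\Delta\sigma\Big\}\Big)\Big\}.$$

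**Remark 1.** For the smallest admissible $\chi$, the ratio $\chi/T$ is the best probability of guessing a uniformly random source task from one of its states. The third term of $\Delta$ is the geometric mean of this probability and the single-task rate $K/N$. In the worst case, therefore, a wide representation benefits from pooling exactly when $\chi/T\ll K/N$. This is a separate requirement from diversity, and it involves neither the target nor $\Phi$.

**Remark 2.** Each representation in Theorem 1 is a single linear layer of spectral norm at most $\sqrt K$, applied to a fixed bounded encoding of the state. The theorem limits what can be deduced from a single-output bound. Classes with more structure, such as a Frobenius bound on that layer, may admit better rates.

## 4 Conclusion and Future Directions

We have identified the cost of learning a shared representation when all that is known is the complexity of one output. Beyond width $\min\{T,\sqrt{\chi NT/K}\}$ this cost stops growing, and unconstrained ERM can fail to attain it. Two questions remain. First, when $T>K\min\{D,\chi N\}$, the cost $B^2/N$ of fitting the source heads exceeds $B^2\Delta$, and we have not shown that the target must pay it. Second, our upper bound is statistical, and we do not know whether gradient-based training with a suitable regularizer attains it.

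## A Related Work

The closest work is Chan et al. (2023), which builds on Maurer et al. (2016), Arora et al. (2020) and the diversity condition of Tripuraneni et al. (2020). Watkins et al. (2023) obtain fast rates for smooth losses, and Zhang et al. (2024) treat regression with task-dependent covariates. These bounds measure the complexity of $\Phi$ across all its outputs. The bound of Chan et al. has no term for the $T$ heads, because its contraction step holds them fixed. Our proofs do not use that bound.

Another line of work proves lower bounds for linear representations of a given dimension (Tripuraneni et al., 2021; Niu et al., 2024; Aliakbarpour et al., 2024; Cai et al., 2026). Width-independent upper bounds are known for linear and two-layer models under trace-norm or weight-decay constraints that couple the tasks (Pontil and Maurer, 2013; Du et al., 2021). We allow arbitrary classes and constrain each true head separately. We know of no earlier upper or lower bound of order $\sqrt{\chi K/(NT)}$ in this setting.

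Several of our tools are borrowed. Coverability comes from Xie et al. (2023). Inequality (2) is a chaos bound in the manner of Krahmer et al. (2014), and the passage to fast rates follows the idea of Srebro et al. (2010). The hard instances are related to max-norm matrix completion (Srebro and Shraibman, 2005). They use the reset dynamics of Rajaraman et al. (2020) and the leftover hashing argument of Impagliazzo et al. (1989).

## B Theoretical Analysis

The upper bound balances estimation against approximation. For estimation, let $\mathcal H_k$ be the class of functions $(t,a,s)\mapsto(W_t\phi(s))_a$ allowed by rank-$k$ ERM. Covering the $k$ active features separately would cost $k^2K$, and covering the heads would cost at least $kT$. The next result avoids both costs.

**Theorem 4.** (Shattering Bound.) *Under Assumptions 1 and 4, if $\mathcal H_k$ $\alpha$-shatters $n$ points, then*
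$$\alpha^2n\le C\big(T+K\min\{k,T\}\big)\log^C(3n).$$

For $h\in\mathcal H_k$, let $R(h)$ be its expected log loss averaged over the source tasks.

**Theorem 5.** (Rank-constrained Risk Bound.) *Under Assumptions 1 and 4, with probability at least $1-\delta$, every empirical minimizer $\hat h\in\mathcal H_k$ satisfies*
$$R(\hat h)\le C\min_{h\in\mathcal H_k}R(h)+\Lambda B^2\Big(\frac1N+\frac{K\min\{k,T\}}{NT}\Big).$$

For approximation, we project $\phi^*$ onto $k$ principal directions, which costs $B^2\chi/k$. The two costs balance at $k\approx\sqrt{\chi NT/K}$.

The lower bound realizes the same balance. Coverability allows about $\chi/\varepsilon$ regions, each of mass $\varepsilon$ under the tasks that use it. The feature norm allows about $\kappa$ independent features per region. Assumption 4 allows about $\kappa K$ unknown signs per feature, provided the features are nearly orthogonal. This gives $\chi\kappa^2K/\varepsilon$ unknown signs against $NT\varepsilon$ informative demonstrations, and the two are equal at $\varepsilon\approx\kappa\sqrt{\chi K/(NT)}$. We then restrict the signs to a code to obtain diversity, and hash the codeword to define the target expert.

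## C Detailed Proofs

### C.1 Useful Definitions and Results

A class **$\alpha$-shatters** $x_1,\dots,x_n$ if there are levels $r_i$ such that, for every sign vector $\xi$, some $h$ in the class has $\xi_i(h(x_i)-r_i)\ge\alpha$ for all $i$. Averaging over $\xi$ gives
$$\alpha n\le\mathbb E\sup_h\sum_i\xi_ih(x_i).\tag{1}$$
In particular, $\mathcal G$ $\alpha$-shatters at most $K/\alpha^2$ points.

**Lemma 1.** (Alon et al., 1997.) *Let $0<\alpha\le1$. A class of $[-1,1]$-valued functions on $n$ points that $c\alpha$-shatters at most $d$ points has an $\alpha$-cover in supremum norm of log-cardinality at most $C(d+1)\log^2(3n/\alpha)$.*

**Lemma 2.** (Boucheron et al., 2013, Theorem 6.10.) *If $f$ is convex and $L$-Lipschitz, and $\xi$ is a vector of independent signs, then $f(\xi)\le\mathbb Ef(\xi)+L\sqrt{8x}$ with probability at least $1-e^{-x}$.*

**Proposition 1.** *Let $\ell(u,a)=-\log\mathrm{softmax}_a(u)$. Then $\sqrt{\ell(\cdot,a)}$ is $1$-Lipschitz in supremum norm. If $\|u\|_\infty\le B$, then $\ell(u,a)\le Q^2:=2B+\log|\mathcal A|$.*

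**Proof:** We have $\|\nabla\ell\|_1=2(1-e^{-\ell})\le2\min\{1,\ell\}\le2\sqrt\ell$, so $\|\nabla\sqrt\ell\|_1\le1$. The second claim follows from $\mathrm{softmax}_a(u)\ge e^{-2B}/|\mathcal A|$. $\square$

The next two propositions are standard (Ross and Bagnell, 2010; Rajaraman et al., 2020; Ehrenfeucht et al., 1989).

**Proposition 2.** *(a) Every policy satisfies $\mathrm{Gap}(\pi)\le H^2\mathrm{err}_\tau(\pi)$.*

*(b) Let $\mathcal A=\{\pm1\}$ and $\bot\in\mathcal S$. For every distribution $\nu$ on $\mathcal S\setminus\{\bot\}$ and every $y:\mathcal S\to\{\pm1\}$, there is a task whose optimal expert is $y$, whose expert state distribution is $\nu$, and on which*
$$\mathrm{Gap}(\pi)\ge\tfrac12\min\{H,H^2\mathrm{err}(\pi)\}.$$

**Proof:** (a) By the performance difference identity, $\mathrm{Gap}(\pi)$ is $H$ times the $\nu_\tau$-average of the advantage of the expert's action under $\pi$. At state $s$ this advantage is at most $H(1-\pi(\pi_\tau^*(s)\mid s))$.

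(b) Start from $\nu$. At $s\ne\bot$, action $y(s)$ pays $1$ and redraws the state from $\nu$. The other action pays $0$ and leads to $\bot$, which is absorbing and pays $0$. A policy with mistake rate $e$ has value $J=(1-e)(1+\gamma J)$. Hence $H-J=He/(1/H+\gamma e)$, which gives the claim. $\square$

**Proposition 3.** *Suppose the target spreads mass $\varepsilon'$ uniformly over $d'$ states, with $M\varepsilon'\le d'/40$. Suppose their labels are uniform signs independent of the source data, and all other target labels are fixed. Then every learner has $\mathrm{err}_\tau\ge\varepsilon'/4$ with probability at least $0.475$.*

**Proof:** By Markov's inequality, at least half of these states are unseen with probability at least $0.95$. Given the data and the learner's output, the unseen labels are uniform. The mistake masses of an assignment to them and of its negation sum to at least $\varepsilon'/2$. So at least half of the assignments have mistake mass at least $\varepsilon'/4$. $\square$

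Both lower bounds use the following conventions. Tasks are specified by pairs $(\nu,y)$ through Proposition 2(b). With two actions, a head amounts to a vector $w$ with $\|w\|_2\le1$ and logit difference $\sqrt2B\langle w,\phi(s)\rangle$. Put
$$\lambda=\kappa^{-1/2}=\log(1/\zeta)/B.$$
A **margin** $y(s)\langle w,\phi(s)\rangle\ge\lambda$ gives the expert's action probability at least $1/(1+\zeta)\ge1-\zeta$, and loss at most $\zeta$.

We also use that linear functions of norm at most $r$, over a fixed feature map into the unit ball, have Rademacher complexity at most $r/\sqrt n$. With one-hot features, this applies to the class $\{g:\sum_sg(s)^2\le r^2\}$.

### C.2 Proof of Theorem 4

In this proof $\Lambda$ denotes a factor $C\log^C(3n)$. Since $\alpha\le1$, we may assume $n\ge T$.

Group the shattered points $(t_i,a_i,s_i)$ by $(t_i,a_i)$. Split each group into as few blocks as possible of size at most $p=\lceil n/T\rceil$. Splitting adds at most $n/p\le T$ blocks. If $w_b$ is the head row belonging to block $b$, then $\sum_b\|w_b\|_2^2\le2T$.

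For $u\in\mathbb R^n$, let $X(u)$ be the vector with coordinates $X_b(u)=\sum_{i\in b}\xi_iu_i$. Identify $g\in\mathcal G$ with $(g(s_i))_{i\le n}$. By (1), $\alpha n\le\mathbb EY$, where
$$Y=\sup\sum_b\Big\langle w_b,\sum_{i\in b}\xi_i\phi(s_i)\Big\rangle\le n.$$

*A bound that ignores the rank.* Let $Y_b=\sup_{g\in\mathcal G}X_b(g)\ge0$. Assumption 4 gives $\mathbb EY_b\le\sqrt{K|b|}$, and the Efron–Stein inequality gives $\mathrm{Var}\,Y_b\le|b|$. By Cauchy–Schwarz,
$$\mathbb EY\le\sqrt{2T}\Big(\sum_b\mathbb EY_b^2\Big)^{1/2}\le2\sqrt{TKn}.$$
Thus $\alpha^2n\le4TK$.

*A bound that uses the rank.* We claim that, with probability at least $1-1/n$,
$$\|X(g)\|_2\le\Lambda\big(\|g\|_2+\sqrt{pK}\big)\qquad\text{for all }g\in\mathcal G.\tag{2}$$

For $r=1,\dots,r_0=\lceil\log_2n\rceil$, Lemma 1 gives a $2^{-r}$-cover of $\mathcal G$ of log-cardinality at most $\Lambda K4^r$. Given $g$, choose its approximant in this cover and move each coordinate towards zero by $2^{-r}$, stopping at zero. Call the result $g_r$, and put $g_0=0$. Then $|g_r|\le|g|$ coordinatewise and $\|g-g_r\|_\infty\le2^{1-r}$.

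The increment $u=g_r-g_{r-1}$ therefore satisfies $\|u\|_2\le2\|g\|_2$ and $\|u\|_\infty\le6\cdot2^{-r}$. As $g$ varies, it takes at most $\exp(\Lambda K4^r)$ values.

For fixed $u$, the function $\xi\mapsto\|X(u)\|_2$ is convex with mean at most $\|u\|_2$. Since the blocks are disjoint, it is $\sqrt p\,\|u\|_\infty$-Lipschitz. By Lemma 2 and a union bound, with probability at least $1-1/n$, all increments at all scales satisfy
$$\|X(u)\|_2\le\|u\|_2+\Lambda\sqrt{pK}.$$
The remainder satisfies $\|X(g-g_{r_0})\|_2\le\|g-g_{r_0}\|_1\le2$. Summing over the scales proves (2).

Now take any admissible $\phi$ and heads. Let $v_1,\dots,v_k$ be orthonormal vectors whose span contains all head rows. The functions $f_j=\langle v_j,\phi\rangle$ belong to $\mathcal G$, and $\sum_j\|f_j\|_2^2\le n$. On the event (2), Cauchy–Schwarz bounds the expression defining $Y$ by
$$\sqrt{2T}\Big(\sum_{j=1}^k\|X(f_j)\|_2^2\Big)^{1/2}\le\Lambda\sqrt{T(n+kpK)}\le\Lambda\sqrt{n(T+kK)},$$
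where we used $Tp\le2n$. The complementary event contributes at most $1$ to $\mathbb EY$. Hence $\alpha^2n\le\Lambda(T+kK)$. Taking the better of the two bounds proves the theorem. $\square$

### C.3 Proof of Theorem 5

Let $n=NT$ and $V=T+K\min\{k,T\}$. Denote the demonstrations, with their task indices, by $Z_1,\dots,Z_n$. Let $Z_i'$ be an independent copy of $Z_i$, and let $q_h$ be the square root of the loss of $h$.

Fix $\alpha\ge n^{-1/2}$. Apply Theorem 4 and Lemma 1 at scale $\alpha/B$ to the at most $2n|\mathcal A|$ triples $(t,a,s)$ arising from the double sample. By Proposition 1, the functions $q_h$ have an $\alpha$-cover on that sample of size at most $\mathcal N_\alpha$, where $\log\mathcal N_\alpha\le\Lambda B^2V/\alpha^2$. For $\alpha>B$, one function suffices.

We claim that for $x\ge8$, with probability at least $1-2\mathcal N_\alpha e^{-x/4}$, every $h$ satisfies
$$\sum_i\mathbb P\big(q_h(Z_i')>3\alpha\big)\le8\,\#\{i:q_h(Z_i)>\alpha\}+x.\tag{3}$$

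Suppose some $h$ violates (3). By Chebyshev's inequality, $\#\{i:q_h(Z_i')>3\alpha\}$ is at least half its mean with probability at least $1/2$. In that case, let $I_i$ and $I_i'$ indicate that the cover element approximating $q_h$ exceeds $2\alpha$ at $Z_i$ and at $Z_i'$. Then $\sum_i(I_i'-4I_i)>x/2$.

Condition on the unordered pairs $\{Z_i,Z_i'\}$, which fix the cover. The orders within the pairs are independent and uniform. Since $(e^{1/2}+e^{-2})/2<1$, each cover element satisfies
$$\mathbb E\exp\Big(\tfrac12\sum_i(I_i'-4I_i)\Big)\le1.$$
Markov's inequality and a union bound over the cover prove the claim.

Apply (3) simultaneously at all scales $\alpha=2^jn^{-1/2}\le Q$, $j\ge0$, with total failure probability $\delta/2$. This is possible with $x\le\Lambda(B^2V/\alpha^2+1)$ at scale $\alpha$. For $0\le q\le Q$,
$$q^2\le\frac9n+36\sum_\alpha\alpha^2\mathbf 1\{q>3\alpha\},\qquad\sum_\alpha\alpha^2\mathbf 1\{q>\alpha\}\le\frac43q^2.$$
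Multiply (3) by $36\alpha^2/n$ and sum over $\alpha$. Since $Q^2\le\Lambda B^2$, we obtain
$$R(h)\le C\hat R(h)+\Lambda B^2V/n\qquad\text{for all }h\in\mathcal H_k,$$
where $\hat R$ is the empirical loss.

Finally, let $h^\circ$ minimize $R$. By Bernstein's inequality, with probability at least $1-\delta/2$,
$$\hat R(\hat h)\le\hat R(h^\circ)\le2R(h^\circ)+CQ^2\log(2/\delta)/n.$$
Combining the last two displays proves the theorem. $\square$

### C.4 Proof of Theorem 2

The matrix
$$\Sigma=\sum_s\Big(\max_t\nu_t(s)\Big)\phi^*(s)\phi^*(s)^\top$$
has trace at most $\chi$. Let $P$ project onto its top $k$ eigenvectors. The remaining eigenvalues are at most $\chi/k$, so every source task satisfies
$$\mathbb E_{\nu_t}\|W_t^*(I-P)\phi^*(s)\|_2^2\le\mathrm{tr}\big(W_t^*(I-P)\Sigma(I-P)W_t^{*\top}\big)\le\chi/k.$$
The heads $W_t^*P$ are admissible for rank-$k$ ERM. Proposition 1 and $-\log(1-\zeta)\le2\zeta$ give
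$$R_t(W_t^*P,\phi^*)\le4\zeta+2B^2\chi/k,$$
and the last term is absent when $k=D$. By Theorem 5, with probability at least $1-\delta/2$,
$$\bar L(\hat\phi)\le C\zeta+\Lambda B^2\Big(\frac\chi k\mathbf 1\{k<D\}+\frac1N+\frac{K\min\{k,T\}}{NT}\Big).\tag{4}$$

If one of the first two terms attains the minimum defining $\Delta$, take $k=D$. Otherwise take $k=\lceil\sqrt{\chi NT/K}\rceil\le D$. In the second case, rounding adds at most $K/(NT)\le\Delta^2$, which is at most $\Delta$ when $\Delta\le1$. When $\Delta>1$ we use $\bar L\le Q^2$ instead. In all cases,
$$\bar L(\hat\phi)\le C\zeta+\Lambda B^2(\Delta+1/N).$$

Assumption 3 gives $L_\tau(\hat\phi)\le2\zeta+\bar L(\hat\phi)/\sigma$. Condition on the source data and apply Theorem 5 to the target alone, with the class $\{\hat\phi\}$, for which $K=1$. With probability at least $1-\delta/2$, the fitted head has loss at most $CL_\tau(\hat\phi)+\Lambda B^2/M$. The mistake rate is at most the log loss, so Proposition 2(a) proves the first claim. Using (4) with $k=D$ proves the second. $\square$

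### C.5 Proof of Theorem 3

Let
$$k=\min\{T,D-1\},\qquad d=\lfloor\kappa K/16\rfloor,\qquad\varepsilon=\min\{1,kd/(4NT)\}.$$
The states are $s_0$, $\bot$ and a set $\mathcal X$ of even size at least $\max\{4kd,8(NT)^2\}$. Every task spreads mass $\varepsilon$ uniformly on $\mathcal X$ and puts the rest on $s_0$. The common expert $y$ is $+1$ on half of $\mathcal X$ and $-1$ at all other states.

Let $e_0,\dots,e_k$ be orthonormal. The class $\Phi$ contains $\phi^*(s)=\lambda y(s)e_0$. For every list $U$ of disjoint sets $U_1,\dots,U_k\subseteq\mathcal X$ of size at most $d$, it also contains
$$\phi_U(s)=\begin{cases}-2\lambda e_0,&s\in\{s_0,\bot\},\\ 2\lambda y(s)e_j,&s\in U_j,\\ 0,&\text{otherwise.}\end{cases}$$
Assumptions 1, 2, 3 and 5 are immediate. Every $g=\langle w,\phi_U\rangle$ has $\sum_sg(s)^2\le4\lambda^2d\le K/4$. The Rademacher complexity of $\mathcal G$ is thus at most $(\lambda+\sqrt K/2)/\sqrt n$, which gives Assumption 4.

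Divide the source tasks into $k$ teams of size at most $2T/k$. Each team has at most $d/2$ samples in $\mathcal X$ in expectation. By Chernoff's bound, some team has more than $d$ with probability at most $ke^{-d/6}\le1/8$. Two samples coincide in $\mathcal X$ with probability at most $1/8$.

Outside these events, let $U_j$ be the set of states in $\mathcal X$ sampled by team $j$. With $\phi_U$, the head $(e_0+e_j)/\sqrt2$ has margin $\sqrt2\lambda$ on all samples of that team. With $\phi^*$, no margin exceeds $\lambda$. Hence no empirical minimizer equals $\phi^*$.

Every other member of $\Phi$ vanishes on at least $|\mathcal X|/4$ states of each label. Any head then has mistake rate at least $\varepsilon/4$, and Proposition 2(b) completes the proof. $\square$

### C.6 Proof of Theorem 1

**Parameters.** There is a universal $C_1\ge1$ such that at least half of all $d\times m$ sign matrices have operator norm at most $C_1\sqrt d$, whenever $m\le d$ (Vershynin, 2018, Theorem 4.4.5). Set
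$$m=\lfloor\kappa/18\rfloor,\qquad d=8\lfloor c_1\kappa K\rfloor,\qquad d'=d/8.$$
Choose $c_1$ so small that $1+3C_1\lambda\sqrt d\le\sqrt K$. Since $K$ and $\kappa$ are large, $m\ge1$ and $d\ge1000(m+1)$. Next set
$$\varepsilon=c_2\min\{1,\kappa\Delta\},\qquad k=\min\{T,\ D-3,\ m\lfloor\chi\rfloor\lfloor1/\varepsilon\rfloor\},\qquad\varepsilon'=\min\Big\{1,\frac{\varepsilon}{100\sigma},\frac{d'}{40M}\Big\}.$$
For sufficiently small $c_2$,
$$NT\varepsilon\le kd/160.\tag{5}$$
Indeed, $NT\varepsilon\le c_2\kappa K\min\{T,D\}$ handles the first two possible values of $k$. For the third, use $k\ge m\chi/(4\varepsilon)$ and $NT\varepsilon^2\le c_2^2\kappa^2\chi K$. By the hypothesis on $\zeta$, we may assume $\zeta\le\varepsilon/100$.

**Tasks.** Divide the source tasks into $k$ teams, each with at least $T/(2k)$ tasks. Create $\lceil k/m\rceil$ disjoint regions of $d$ states each. Assign each team to a region, with at most $m$ teams per region. Group the regions into at most $\lfloor\chi\rfloor$ clusters of at most $\lfloor1/\varepsilon\rfloor$ regions. Add $d'$ target states and two states $s_0,\bot$.

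A source task spreads mass $\varepsilon$ uniformly on each region in its cluster and puts the rest on $s_0$. There are at most $\chi$ distinct source distributions, so Assumption 5 holds. The target spreads mass $\varepsilon'$ uniformly on the target states and puts the rest on $s_0$.

Problems are indexed by $\theta\in\{\pm1\}^{k\times d}$. The expert of team $j$ plays $\theta_{ji}$ at state $i$ of its own region, and $-1$ everywhere else. The target expert plays $\psi_i(\theta)$ at target state $i$, and $-1$ everywhere else. The map $\psi$, with values in $\{\pm1\}^{d'}$, is chosen below.

**Representations.** Take orthonormal vectors $e_1,\dots,e_k,u_1,u_2,u_3$ and define
$$\phi_\theta(s)=\begin{cases}
u_1/\sqrt2+3\lambda\sum_{j\text{ assigned to }r}\theta_{ji}e_j,&s\text{ is state }i\text{ of region }r,\\
u_2/\sqrt2+3\lambda\psi_i(\theta)u_3,&s\text{ is target state }i,\\
u_1/\sqrt2,&s\in\{s_0,\bot\}.
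\end{cases}$$
The squared norms are at most $1/2+9\lambda^2m\le1$. For team $j$ and for the target, use the heads
$$w_j=\frac{e_j}{\sqrt2}-\frac{3\lambda}2(u_1+u_2),\qquad w_\tau=\frac{u_3-u_1}{\sqrt2}.$$
They have norm at most $1$, and margin at least $3\lambda/(2\sqrt2)>\lambda$ at every state. Thus Assumptions 1 and 2 hold with $\phi^*=\phi_\theta$.

Call $\theta$ *regular* if the sign matrix of each region has operator norm at most $C_1\sqrt d$. At least $2^{kd-k}$ values of $\theta$ are regular. For regular $\theta$, split $\langle w,\phi_\theta\rangle$ into two parts. The part from $u_1,u_2$ is linear in features that do not depend on $\theta$. The rest is a function $g$ with $\sum_sg(s)^2\le9\lambda^2C_1^2d$, because the regions and the target states use disjoint coordinates. Any class of regular representations therefore has single-output complexity at most
$$(1+3C_1\lambda\sqrt d)/\sqrt n\le\sqrt{K/n},$$
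which is Assumption 4.

**A code that ensures diversity.** Say that a head predicts $+1$ when its score is positive, and $-1$ otherwise. Write $\theta'\to\theta$ if some choice of $k$ heads on $\phi_{\theta'}$ mispredicts fewer than $kd/8$ of the labels $\theta_{ji}$. This relation does not depend on $\psi$, and $\theta\to\theta$ always holds.

On one region, the features span at most $m+1$ dimensions. By Sauer's lemma, heads produce at most $(ed/(m+1))^{m+1}\le e^{d/100}$ labelings there. By Hoeffding's inequality, a Hamming ball of radius $kd/8$ contains at most $2^{kd}e^{-9kd/32}$ sign vectors. Each $\theta'$ thus points to at most $2^{kd}e^{-0.27kd}$ values of $\theta$, including itself.

A graph on $v$ vertices with average degree $a$ has an independent set of size at least $v/(a+1)$. Hence there is a set $\Theta$ of regular vectors, with no arrow between distinct members, such that
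$$|\Theta|\ge2^{-k-1}e^{0.27kd}\ge2^{3kd/8}.\tag{6}$$
Let $\Phi=\{\phi_\theta:\theta\in\Theta\}$, and let $\Theta$ index the family of problems.

Fix the true $\theta$ and any other $\theta'\in\Theta$. Each misprediction costs at least $\log2$, so
$$\bar L(\phi_{\theta'})-\bar L(\phi_\theta)\ge\frac1{2k}\cdot\frac\varepsilon d\cdot\frac{kd}8\log2-\zeta\ge\frac{3\varepsilon}{100}.$$
On the target, the head $-u_1$ has loss $\log2$ at the target states and at most $\zeta$ at $s_0$. Therefore
$$L_\tau(\phi_{\theta'})-L_\tau(\phi_\theta)\le\varepsilon'+\zeta\le\frac{2\varepsilon}{100\sigma}.$$
This proves Assumption 3, for every choice of $\psi$.

**Hiding the target.** Draw $\theta$ uniformly from $\Theta$. The sampled source states are independent of $\theta$. Let $Z$ count the source samples that fall in their own team's region. By (5) and Markov's inequality, $Z\le kd/8$ with probability at least $0.95$.

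Fix source states with $Z\le kd/8$. The observed labels partition $\Theta$ into at most $2^{kd/8}$ cells, and $\theta$ is conditionally uniform on its cell.

Choose the values $\psi(\theta)$ independently and uniformly. On a cell $E$, the frequency of each value of $\psi$ has variance at most $2^{-d'}/|E|$. So the expected total variation distance between the law of $\psi$ on $E$ and the uniform law is at most $\frac12\sqrt{2^{d'}/|E|}$. By Cauchy–Schwarz and (6), the average over cells is at most
$$\sum_E\frac{|E|}{|\Theta|}\cdot\frac12\sqrt{\frac{2^{d'}}{|E|}}\le\frac12\sqrt{\frac{2^{d'+kd/8}}{|\Theta|}}\le2^{-kd/16}\le0.05.$$
Now average over the source states. It follows that, for some fixed $\psi$, the joint law of the source data and $\psi(\theta)$ is within total variation $0.1$ of the law in which $\psi(\theta)$ is replaced by independent uniform signs. Fix this $\psi$. It does not depend on the learner.

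**The two error bounds.** The target task depends on $\theta$ only through $\psi(\theta)$. By Proposition 3, every learner has
$$\mathrm{err}_\tau(\hat\pi_\tau)\ge\varepsilon'/4$$
with probability at least $0.475-0.1=0.375$.

Distinct members of $\Theta$ differ in at least $kd/8$ entries, since $\phi_{\theta'}$ predicts $\theta'$ exactly. For fixed source policies, the average mistake rates under two distinct members therefore sum to at least $\varepsilon/16$. An average below $\varepsilon/32$ would thus identify $\theta$.

Given all sampled states with $Z\le kd/8$, the source and target labels together take at most $2^{kd/8+d'}$ values. So any rule identifies $\theta$ with probability at most $0.05+2^{kd/8+d'}/|\Theta|\le0.1$.

With probability at least $0.275$, the target mistake rate is at least $\varepsilon'/4$ and the average source mistake rate is at least $\varepsilon/32$. The same holds for some fixed $\theta$. Finally,
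$$\varepsilon'\ge c\min\{1,\ \kappa\Delta/\sigma,\ \kappa K/M\},$$
and Proposition 2(b) gives the bound on the policy error. $\square$

### C.7 Proof of Corollary 1

The condition on $T$ gives $1/N\le\Delta$. The condition on $\zeta$ gives $\zeta\le c\min\{\Delta,1/M\}$. Theorem 2 therefore yields policy error at most $\Lambda H^2B^2(1/M+\Delta/\sigma)$. Theorem 5, applied to the target data alone with the full class $\Phi$, yields $\Lambda H^2B^2K/M$. Every policy has error at most $H$. The best of these three bounds is the stated upper bound.

For the lower bound, Theorem 1 supplies everything except the term $1/M$. For that term, take $d'=\lfloor\kappa\rfloor-1$ states with orthonormal features. Give $s_0$ and $\bot$ one further orthonormal feature, and let $\Phi$ contain only this map. Every labeling of the $d'$ states, extended by $-1$ at $s_0$ and $\bot$, is realized with margin $\lambda$.

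Let all source tasks stay at $s_0$, with the constant expert $-1$. Let the target spread mass $\min\{1,d'/(40M)\}$ over the $d'$ states, with uniformly random labels, and put the rest on $s_0$. Assumptions 1–5 hold. Propositions 3 and 2(b) give policy error at least $c\min\{H,H^2\kappa/M\}$ with probability at least $0.475$. The larger of the two lower bounds is the stated rate, up to a factor $C\log^2(1/\zeta)$. $\square$
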